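# Randomized Least Squares Value Iteration is Private for Almost Every User, for Any Number of Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Gajane, Bai and Talebi showed that the exploration noise of tabular Randomized Least Squares Value Iteration (RLSVI) protects users' rewards, with a privacy parameter that grows linearly in the number $K$ of episodes. We ask how many of the $K$ users can actually suffer a large loss, and show that all users share one privacy budget. Let $H$ be the episode length, $A$ the number of actions, $\nu$ the noise variance, and $b=H^2\log A/\nu\le1$. For every user sequence and any function approximation, the users' Kullback–Leibler privacy losses sum to at most $Kb(1+O(\sqrt b))$. This is tight for linear features. For small $b$, all but a fraction $\gamma$ of the users have an $(\varepsilon,\delta)$ guarantee that depends neither on $K$ nor on the dimension. In the tabular case, the guarantee of Lu et al. holds for all but a fraction $\gamma$ of the users with $K$ replaced by $1/\gamma$, and the worst-case number of exposed users is $\Theta(K/\log K)$. We also bound the average advantage in detecting a user's whole trajectory.

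## 1 Introduction

In many applications of episodic reinforcement learning (RL), each episode is an interaction with one person, such as a patient or a customer. The agent's later decisions depend on that interaction and can reveal it. Joint differential privacy (JDP) [1, 2] limits this leak, and it is usually obtained by adding noise to the agent's statistics.

RLSVI [3, 4] already adds Gaussian noise to past rewards in order to explore. Lu et al. [5] proved that in a tabular problem with $S$ states, this noise alone gives $(\varepsilon_K(\delta),\delta)$-JDP for rewards, where
$$\varepsilon_K(\delta)=\frac{2AK}{H^2\log(2HSA)}+2\sqrt{\frac{2AK\log(1/\delta)}{H^2\log(2HSA)}}.\tag{1}$$
The guarantee becomes uninformative as $K$ grows. It describes the worst-off user, however, and does not say whether a long run exposes a few people or everyone.

In this work, we determine **how many users RLSVI can expose**. We write $\rho_i$ for the Kullback–Leibler (KL) privacy loss of user $i$ against an observer who knows every other user's data. The analysis of [5] gives $\sum_i\rho_i=O(K^2)$. Our results are as follows.

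1. **Any function approximation (Theorem 6).** For every user sequence, $\sum_i\rho_i\le Kb(1+O(\sqrt b))$ when $b=H^2\log A/\nu\le1$. For small $b$, all but a fraction $\gamma$ of the users have $\varepsilon=O\big(b/\gamma+\sqrt{b/\gamma}\,\log(e/\delta)\big)$.
2. **Tabular RLSVI (Theorem 7).** All but a fraction $\gamma$ of the users have the guarantee $\varepsilon_{1/\gamma}(\delta)$. For example, take $S=100$, $A=4$, $H=20$ and $\delta=10^{-6}$. Then (1) is about $2400$ at $K=10^6$, whereas $95\%$ of the users have $\varepsilon<1.6$ for every $K$.
3. **Whole trajectories (Theorem 9, Corollary 10).** In the tabular case, the average advantage in detecting that a user's trajectory was recorded is $O(1/\sqrt{\log K})$. This holds for arbitrary users when values are clipped, and without clipping in every fixed Markov decision process (MDP).
4. **Tightness (Theorems 11 and 12).** Linear RLSVI attains the bound $Kb$ up to an absolute constant. Tabular RLSVI can expose $\Omega(K/\log K)$ users on a single user sequence, which matches our upper bound.

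The reason for the first result is that the actions of one episode carry at most $H\log A$ nats. The noise on different users' rewards is independent, so the users must divide this information among themselves.

This argument relies on the observer seeing only actions. The billboard lemma [6], used in [5], treats the whole policy as public. With one linear feature per user, the policy can reveal a fresh noisy bit about every past user in every episode, so that route cannot give a dimension-free bound.

### 1.1 Related work

Ou et al. [7] proved that Gaussian Thompson sampling is private without modification. Similar guarantees were then obtained for RLSVI [5] and for Gaussian process posterior sampling [8]. These analyses compose over rounds and deteriorate with time. Hu et al. [9] reduce the loss in bandits by changing the algorithm. Purpose-built JDP algorithms exist for tabular MDPs [2, 10] and for general function approximation [11]. They protect every user, whereas our subject is the protection that RLSVI provides by itself.

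Losses that depend on the dataset and the individual come from Wang's per-instance privacy [12], which also relates posterior sampling to leverage scores. Average KL loss over individuals was studied by Feldman and Steinke [13], and Blanc [14] bounded it for queries that use a subsample and return few bits. Our composition step (Lemma 5) is individual Rényi accounting in the manner of Feldman and Zrnic [15]. The counting bound in Theorem 7 combines this accounting with the leverage viewpoint of [12].

Lemma 4 builds on the level-one inequality, whose entropy proof is in [16], and on its use in communication-constrained estimation. Barnes and Özgür [17] bound the trace of Fisher information by mutual information, which is the infinitesimal form of the lemma. Acharya et al. [18] give Hellinger analogues for finite perturbations. For privacy we need finite Gaussian shifts, Rényi moments in both directions, and a bound for each user that is valid for all shifts at once. To our knowledge, the total loss of all users has not previously been bounded for randomized exploration.

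## 2 Models and preliminaries

Logarithms are natural, $A\ge2$, and $C$ denotes an absolute constant that may change between occurrences. We write $\mathrm{TV}$ for total variation distance and $\bar\Phi$ for the standard Gaussian tail. We use Talagrand's inequality [19]: if a real random variable $X$ has KL divergence $D$ from $\mathcal N(0,1)$, then it can be coupled with $X_0\sim\mathcal N(0,1)$ so that $\mathbb E(X-X_0)^2\le2D$.

### 2.1 Users and interaction protocol

As in [2], a *user* is a tree. It specifies an initial state and, for every action sequence $(a_1,\dots,a_h)$ with $h\le H$, a reward in $[0,1]$ and a next state. The sequence $U=(u_1,\dots,u_K)$ is arbitrary. Interaction with an MDP is the case in which the trees are drawn independently from that MDP.

Let $O_k\in\mathcal A^H$ be the actions given to user $k$. The *transcript* is $\mathcal M(U)=(O_1,\dots,O_K)$, and $\mathcal M_{-i}(U)$ omits $O_i$. Given $U$, the transcript determines all observed states and rewards.

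### 2.2 RLSVI

**Definition 1 (RLSVI with variances $\nu_k$).** In episode $k$, the agent adds fresh independent $\mathcal N(0,\nu_k)$ noise to every past reward. It computes its policy by any measurable rule from the perturbed rewards, the past states and actions, and fresh independent randomness.

This covers regression on perturbed data [3] with any function class, prior or clipping, provided the model is refitted in each episode.

*Tabular RLSVI* is the algorithm of [4, 5]. For a triple $x=(h,s,a)$, let $N^k(x)$ be its number of visits before episode $k$. Let $\hat R^k(x)$ and $\hat P^k(\cdot|x)$ be the empirical reward and transitions, both zero if $N^k(x)=0$. Starting from $\tilde V^k_{H+1}=0$, the agent computes
$$\tilde Q^k(x)=\hat R^k(x)+\langle\hat P^k(\cdot|x),\tilde V^k_{h+1}\rangle+w^k(x),\qquad \tilde V_h^k(s)=\max_a\tilde Q^k(h,s,a),$$
and acts greedily. The noises are independent, with
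$$w^k(x)\sim\mathcal N\Big(0,\frac{\beta_k}{N^k(x)+1}\Big),\qquad\beta_k=\tfrac12SH^3\log(2HSAk).$$
This is an instance of Definition 1 with $\nu_k=\beta_k/2$. Indeed, the average of $N\ge1$ perturbed rewards has variance $\beta_k/(2N)\le\beta_k/(N+1)$, and the agent can add the remaining variance itself.

### 2.3 Privacy of individual users

Write $U'\sim_iU$ if $U'$ differs from $U$ only in the rewards of user $i$. This is the neighboring relation of [5].

**Definition 2 (Loss and advantage).** For a sequence $U$ and a user $i$, let
$$\rho_i(U)=\sup_{U'\sim_iU}\mathrm{KL}\big(\mathcal M_{-i}(U)\,\|\,\mathcal M_{-i}(U')\big),\qquad \mathrm{adv}_i(U)=\sup_{U'\sim_iU}\mathrm{TV}\big(\mathcal M_{-i}(U),\mathcal M_{-i}(U')\big).$$

By Pinsker's inequality, at most $\sum_i\rho_i/(2\theta^2)$ users have $\mathrm{adv}_i\ge\theta$.

**Definition 3 (Privacy for almost every user).** A mechanism is *$(\varepsilon,\delta)$-private for all but a fraction $\gamma$ of the users* if, for every $U$, there are sets of transcripts $G_1,\dots,G_K$ with the following properties.

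* Every transcript lies outside fewer than $\gamma K$ of the sets.
* For all $i$, all $U'\sim_iU$ and all $E\subseteq G_i$, the laws $P$ of $\mathcal M(U)$ and $P'$ of $\mathcal M(U')$ satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$.

The identity of the unprotected users may depend on the run, but their number is bounded in every run. For $\gamma=1/K$ no user is unprotected, and the definition implies $(\varepsilon,\delta)$-JDP for rewards.

## 3 RLSVI is private for almost every user

We first show that the users' losses in one episode have a bounded sum (Lemma 4). We then compose over episodes (Lemma 5) and deduce Theorems 6 and 7.

**Lemma 4 (One episode).** Let $g_1,\dots,g_n$ be independent standard Gaussian vectors. Let $O$ be a function of them and of independent randomness, with law $p$ on a set of size $J\ge2$. Fix $m>0$ and $\kappa\ge2$, and put $b=m^2\log J$. There are *charges* $c_1,\dots,c_n\ge0$ with
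$$\sum_ic_i\le b\exp\big(\kappa\sqrt{2b}+2\kappa^2b\big)\tag{2}$$
such that the following holds. If $p'$ is the law of $O$ after $g_i$ is shifted by any vector of norm at most $m$, then $\mathrm{KL}(p\|p')\le c_i$, and
$$\max\big\{\mathbb E_p(p/p')^\lambda,\ \mathbb E_{p'}(p'/p)^\lambda\big\}\le e^{\lambda(\lambda+1)c_i}\tag{3}$$
for $0<\lambda\le\kappa-3$. Moreover, for every $\tau\in(0,\frac12]$,
$$\sum_ic_i\le m^2e^{\kappa m^2/2+\kappa^2m^2/(2\tau)}\sum_op(o)^{1-\tau}\log\frac1{p(o)}.\tag{4}$$

*Proof.* For an outcome $o$ with $p(o)>0$, put
$$\iota=\log\frac1{p(o)},\qquad z=\sqrt{2\iota},\qquad\Gamma=e^{mz+m^2/2}.$$
Let $D_i$ be the KL divergence of the law of $g_i$ given $O=o$ from the standard Gaussian. The joint conditional law has density at most $1/p(o)$ with respect to the product Gaussian. KL divergence from a product measure is superadditive, so
$$\sum_iD_i\le\iota.\tag{5}$$
Regarding $\iota,\Gamma,D_i$ as functions of $o$, define $c_i=m^2\,\mathbb E_p[D_i\Gamma^\kappa]$.

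*The sum of the charges.* We have $\kappa mz\le\tau\iota+\kappa^2m^2/(2\tau)$, which together with (5) gives (4). The function $y^{1-\tau}\log(1/y)$ is concave on $[0,1]$ for $\tau\le\frac12$. Hence the sum over $o$ in (4) is at most $J^\tau\log J$. Taking $\tau=\min\{\frac12,\kappa m/\sqrt{2\log J}\}$ gives
$$\sum_ic_i\le b\exp\big(\kappa m^2/2+\kappa^2m^2+\kappa\sqrt{2b}\big).$$
Since $m^2\le b/\log2$ and $\kappa\ge2$, this implies (2).

*The likelihood ratio.* Fix $i$, an outcome $o$, and a shift of norm $\mu\in(0,m]$. Let $X$ be the component of $g_i$ along the shift, conditioned on $O=o$. With $L(y)=e^{\mu y-\mu^2/2}$,
$$t:=p'(o)/p(o)=\mathbb EL(X).$$
By data processing and Talagrand's inequality, we can couple $X$ with $X_0\sim\mathcal N(0,1)$ so that $W:=\|X-X_0\|_2\le\sqrt{2D_i}\le z$. The density bound, with $q=2+z/m$, gives
$$\|L(X)\|_2\le\|L(X)\|_q\le e^{\iota/q+(q-1)m^2/2}\le\Gamma.$$
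Also $\|L(X_0)\|_2\le e^{m^2/2}\le\Gamma$. Jensen's inequality gives $\log t\ge\mu\,\mathbb EX-\mu^2/2\ge-mz-m^2/2$. Thus $t\in[1/\Gamma,\Gamma]$.

Next apply Jensen's inequality to
$$t=\mathbb E\big[L(X_0)e^{\mu(X-X_0)}\big],\qquad \frac1t=\mathbb E\Big[\frac{L(X)}te^{\mu(X_0-X)}\Big],$$
using $L(X_0)$ and $L(X)/t$ as probability weights. By Cauchy–Schwarz,
$$-\log t\le mW\Gamma,\qquad t\log t\le mW\Gamma.$$
Let $\psi(t)=t-1-\log t$. For $t\le1$ we have $\psi(t)\le(\log t)^2/2$. For $t\ge1$ we have $\psi(t)\le(t-1)^2/2\le(t\log t)^2/2$. In both cases
$$\psi(t)\le m^2D_i\Gamma^2.$$
Since $\mathbb E_pt=1$, it follows that $\mathrm{KL}(p\|p')=\mathbb E_p\psi(t)\le c_i$.

*The moments.* For $\alpha\in\{-\lambda,1+\lambda\}$, let
$$\psi_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\lambda(\lambda+1)}.$$
Both $\psi_\alpha$ and $\psi$ vanish at $1$ together with their first derivatives. On $[1/\Gamma,\Gamma]$ we have $\psi_\alpha''(t)=t^{\alpha-2}\le\Gamma^{\kappa-2}\psi''(t)$. Hence $\psi_\alpha(t)\le m^2D_i\Gamma^\kappa$, and $\mathbb E_pt^\alpha\le1+\lambda(\lambda+1)c_i$. This proves (3). ∎

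**Lemma 5 (Composition).** Suppose that for every $U$ there are charges $c_{i,k}\ge0$, determined by $O_1,\dots,O_{k-1}$, with $\sum_{i,k}c_{i,k}\le B$ on every transcript. For $U'\sim_iU$, let $p_k$ and $p_k'$ be the conditional laws of $O_k$ under $U$ and $U'$.

(a) If always $\mathrm{KL}(p_k\|p_k')\le c_{i,k}$, then $\rho_i\le\mathbb E\sum_kc_{i,k}$, and so $\sum_i\rho_i\le B$.

(b) If $p_k,p_k',c_{i,k}$ always satisfy (3) for $0<\lambda\le\lambda_0$, then the mechanism is $(\varepsilon,\delta)$-private for all but a fraction $\gamma$ of the users, with
$$\varepsilon=c+2\sqrt{c\log(1/\delta)}+\frac{\log(1/\delta)}{\lambda_0},\qquad c=\frac B{\gamma K}.$$

*Proof.* Part (a) follows from the chain rule and data processing.

For (b), let $G_i=\{\sum_kc_{i,k}\le c\}$. On any transcript, fewer than $\gamma K$ of these events fail. Let $\ell=\log(P/P')$ be the log likelihood ratio of the transcript. Applying (3) episode by episode gives
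$$\mathbb E_P\exp\Big(\lambda\ell-\lambda(\lambda+1)\sum_kc_{i,k}\Big)\le1.$$
With $\lambda=\min\{\lambda_0,\sqrt{\log(1/\delta)/c}\}$, we get $P(G_i\cap\{\ell>\varepsilon\})\le e^{\lambda(\lambda+1)c-\lambda\varepsilon}\le\delta$. Hence $P(E)\le e^\varepsilon P'(E)+\delta$ for $E\subseteq G_i$. The other direction is symmetric. ∎

We can now state the main result. It makes no assumption on the states, the features or the function class.

**Theorem 6.** Consider any RLSVI as in Definition 1, and let $b_k=H^2\log A/\nu_k$.

(a) For every $K$ and every user sequence $U$,
$$\sum_{i=1}^K\rho_i(U)\le\sum_{k=1}^Kb_k\,e^{3\sqrt{b_k}+8b_k}.$$

(b) Suppose $b_k\le b\le1/144$ for all $k$. Then for all $K$ and all $\gamma,\delta\in(0,1)$, the algorithm is $(\varepsilon,\delta)$-private for all but a fraction $\gamma$ of the users, with
$$\varepsilon=\frac{4b}\gamma+4\sqrt{\frac{b\log(1/\delta)}\gamma}+4\sqrt b\,\log\frac1\delta.$$

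*Proof.* Fix $U$, an episode $k$ and the earlier actions. If $i\ge k$, the rewards of user $i$ do not affect $O_k$, and we set $c_{i,k}=0$.

For $i<k$, let $\sqrt{\nu_k}\,g_i\in\mathbb R^H$ be the noise added in episode $k$ to the rewards of user $i$. Changing those rewards is equivalent to shifting $g_i$ by a vector of norm at most $m=\sqrt{H/\nu_k}$. The outcome $O_k$ has $J=A^H$ possible values, so $m^2\log J=b_k$. Take the charges from Lemma 4.

For (a), use $\kappa=2$. For (b), use $\kappa=1/(2\sqrt b)\ge6$. Then $\sum_ic_{i,k}\le be^{1/\sqrt2+1/2}\le4b$ and $\kappa-3\ge1/(4\sqrt b)$. Both parts now follow from Lemma 5. ∎

In the tabular case a second set of charges is available, which depends only on visit counts.

**Theorem 7.** For every $K$, tabular RLSVI is $(\varepsilon_{1/\gamma}(\delta),\delta)$-private for all but a fraction $\gamma$ of the users, where $\varepsilon_{1/\gamma}$ is (1) with $K$ replaced by $1/\gamma$. Moreover, for every $U$,
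$$\sum_{i=1}^K\rho_i(U)\le\frac{CK}{\log(2HSAK)}\min\Big\{\frac A{H^2},\ \frac{\log A}{SH}\Big\}.\tag{6}$$

*Proof.* Let $x_1^i,\dots,x_H^i$ be the triples visited by user $i$. Given the earlier states and actions, the policy in episode $k>i$ is a function of the Gaussian vector $\hat R^k+w^k$. Changing her rewards moves the mean only at these triples, by at most $1/N^k(x_h^i)$ each. Since $(N+1)/(2N^2)\le1/N$, the Rényi divergence of any order $\alpha\ge1$, in either direction, is at most $\alpha c_{i,k}$, where
$$c_{i,k}=\sum_{h=1}^H\frac1{\beta_kN^k(x_h^i)}.$$
Exactly $N^k(x)$ earlier users visited each triple $x$. Therefore
$$\sum_{i<k}\sum_{h=1}^H\frac1{N^k(x_h^i)}\le SAH,\tag{7}$$
and $\sum_ic_{i,k}\le2A/(H^2\log(2HSAk))$. Lemma 5(b) with $\lambda_0=\infty$ gives the first claim.

Theorem 6(a) also applies, with $b_k=4\log A/(SH\log(2HSAk))\le4$. Splitting the sum at $k=\sqrt K$ shows that $\sum_{k\le K}1/\log(2HSAk)\le4K/\log(2HSAK)$. The two sets of charges give the two terms in (6). ∎

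Taking $\gamma=1/K$ recovers the theorem of [5]. The total loss is smaller still when the agent learns, because predictable actions carry little information.

**Corollary 8.** Let the users be drawn independently from an MDP in which every state has, at every step, a unique optimal action, whose optimal Q-value exceeds the others by at least $\Delta$. Suppose $\nu_k\ge\nu>0$. For every $\eta\in(0,1)$ there is $C'=C'(\eta,H,A,\nu)$ such that
$$\mathbb E\sum_i\rho_i(U)\le C'K^\eta\big(\mathbb E\,\mathrm{Regret}(K)/\Delta\big)^{1-\eta}.$$
For tabular RLSVI in a fixed such MDP, the expected total loss of all users is at most $K^{1/2+o(1)}$.

The proof is in Appendix A.

## 4 Almost every trajectory is hidden

The results so far protect rewards. Lu et al. [5] leave the protection of states open and suggest clipping the values for this purpose. We show that the shared budget extends to whole trajectories in the tabular case.

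Let $\mathcal M^{(i)}(U)$ be the transcript when user $i$ is served but her trajectory is not recorded. Her *membership advantage* is
$$\mathrm{mem}_i(U)=\mathrm{TV}\big(\mathcal M(U),\mathcal M^{(i)}(U)\big).$$
Deleting a trajectory changes the empirical transitions and the noise variances, so Lemma 4 does not apply directly.

**Theorem 9.** Modify tabular RLSVI so that, in all episodes $k>k_0$, the values $\tilde V^k_h$ with $h\le H$ are projected onto a fixed interval of length $R-1$. Suppose $R^2/\beta_k\le2/H$ for $k>k_0$. Then for every $U$,
$$\frac1K\sum_i\mathrm{mem}_i(U)\le C\sqrt{\frac1K\sum_{k_0<k\le K}\frac{R^2\min\{SAH,H^2\log A\}}{\beta_k}}+C\Big(\frac{S^2A^2H^2}K\Big)^{1/3}+\frac{k_0}K.$$

For clipping to $[0,H-1]$ in all episodes, the hypothesis holds with $R=H$ and $k_0=0$. The first term is then $O\big(\sqrt{\min\{A,H\log A/S\}/\log(2HSAK)}\big)$.

*Proof.* We may assume $K\ge(SAH)^2$. Put $n=\lceil K^{2/3}(SAH)^{-1/3}\rceil\ge2H$. Call user $i$ *covered* if $i>k_0$ and each of her triples was visited by at least $n$ earlier users. On any transcript, at most $k_0+SAHn$ users are not covered.

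Let $P$ be the law of $\mathcal M(U)$. Let $P_i$ be the law when the trajectory of user $i$ is deleted only if she is covered. Then
$$\mathrm{mem}_i\le P(i\text{ is not covered})+\mathrm{TV}(P,P_i).\tag{8}$$

*Step 1: the likelihood ratio in one episode.* Fix $k$, the earlier actions, and a covered user $i<k$. For a table $\tilde Q$, let $g_x$ be its residual at $x$ relative to the Bellman backup on the full data, divided by $\sqrt{\beta_k/(N^k(x)+1)}$. The map $\tilde Q\mapsto g$ is a bijection, and $g$ is standard Gaussian under $P$. Write $g_{>h}$ for the coordinates at steps after $h$.

Let $x_h$ be the triple visited by user $i$ at step $h$, and $N_h=N^k(x_h)>n$. Under $P_i$, given $g_{>h}$, the coordinates at step $h$ are independent and standard, except that
$$g_{x_h}\sim\mathcal N(\mu_h,1+1/N_h),$$
where $\mu_h$ is a function of $g_{>h}$. The regression targets $r+\tilde V_{h+1}(s')$ lie in an interval of length $R$, so deleting one moves their mean by at most $R/N_h$. Hence
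$$\mu_h^2\le\frac{2R^2}{\beta_kN_h}\le\frac4{HN_h}.$$
The likelihood ratio of $g$ is $L=\prod_hL_h$, where $L_h$ is the ratio of this Gaussian density to the standard one. Under $P$, conditionally on $g_{>h}$,
$$\mathbb EL_h=1,\qquad\mathbb E[L_hg_{x_h}]=\mu_h,\qquad\mathbb EL_h^2=\frac{e^{\mu_h^2/(1-1/N_h)}}{\sqrt{1-N_h^{-2}}}=1+\mu_h^2+O(N_h^{-2}).$$

*Step 2: linearization.* Put $Z_i=\sum_h\mu_hg_{x_h}$ and $\Pi_h=\prod_{j>h}L_j$. Then
$$L-1-Z_i=\sum_h\big[\Pi_h(L_h-1)-\mu_hg_{x_h}\big].$$
The summands are martingale differences in decreasing order of $h$. Their conditional second moments are $(\Pi_h-1)^2\mu_h^2+O(\Pi_h^2/N_h^2)$. Also $\mathbb E\Pi_h=1$ and
$$\mathbb E\Pi_h^2\le\Big(1+\frac4{Hn}+\frac C{n^2}\Big)^H\le1+\frac Cn.$$
It follows that $\mathbb E(L-1-Z_i)^2\le\sum_hC/(nN_h)$. By (7), these errors sum over the covered users to at most $CSAH/n$.

*Step 3: the linear terms.* Since $\mathbb EZ_i^2=\sum_h\mathbb E\mu_h^2$, (7) gives $\sum_i\mathbb EZ_i^2\le2R^2SAH/\beta_k$.

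For a second bound, let $e_x=\mathbb E[g_x\mid O_k,g_{>h}]$ for each triple $x$ at step $h$. Then $\mathbb E[Z_i\mid O_k]=\sum_h\mathbb E[\mu_he_{x_h}\mid O_k]$. Apply Cauchy–Schwarz over $h$ and count the visitors of each triple, as in (7):
$$\sum_i\mathbb E\big[\mathbb E[Z_i\mid O_k]^2\big]\le\frac{2HR^2}{\beta_k}\sum_x\mathbb Ee_x^2.$$
The squared norm of the mean of a distribution is at most twice its KL divergence from the standard Gaussian. Applying this at each step and using the chain rule for mutual information gives
$$\sum_x\mathbb Ee_x^2\le2I(g;O_k)\le2H\log A.$$
Let $\chi^2_{i,k}=\mathbb E(\mathbb E[L\mid O_k]-1)^2$, and set it to zero if $i\ge k$ or $i$ is not covered. Steps 2 and 3 give
$$\sum_i\chi_{i,k}^2\le\frac{8R^2\min\{SAH,H^2\log A\}}{\beta_k}+\frac{CSAH}n.\tag{9}$$

*Step 4: composition.* Let $Y_k$ be the likelihood ratio of $P_i$ to $P$ on the first $k$ episodes, which is a $P$-martingale. Let $k^*$ be the first $k$ with $Y_k>2$, or $K$ if there is none. Then $(1-Y_K)_+\le|Y_{k^*}-1|$, and
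$$\mathbb E(Y_{k^*}-1)^2=\mathbb E\sum_{k\le k^*}Y_{k-1}^2\chi^2_{i,k}\le4\,\mathbb E\sum_k\chi_{i,k}^2.$$
Hence $\mathrm{TV}(P,P_i)\le2(\mathbb E\sum_k\chi^2_{i,k})^{1/2}$. Average (8) over $i$, and use Jensen's inequality and (9). Both $SAHn/K$ and $\sqrt{SAH/n}$ are $O((S^2A^2H^2/K)^{1/3})$, which completes the proof. ∎

When the users come from an MDP, exploration eventually keeps the values bounded, and no modification is needed.

**Corollary 10.** For every tabular MDP $M$ there is a constant $C_M$ such that unmodified tabular RLSVI, run on $K\ge2$ users drawn independently from $M$, satisfies
$$\mathbb E\,\frac1K\sum_i\mathrm{mem}_i(U)\le\frac{C_M}{\sqrt{\log K}}.$$

The proof is in Appendix A.

## 5 The reward bounds are tight

We first show that Theorem 6(a) has the right dependence on $K$, $H$, $A$ and $\nu$. In *linear RLSVI*, $\tilde Q_h(s,a)=\langle\phi(s,a),\theta_h\rangle$. The vector $\theta_h$ minimizes the squared error on the perturbed targets plus $\|\theta-\tilde\theta_h\|^2$, where $\tilde\theta_h\sim\mathcal N(0,\nu I)$ is drawn afresh. Let $\omega_A$ be the expected maximum of $A$ independent standard Gaussians.

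**Theorem 11.** For all $H$, $A$ and $\nu$, there are features of dimension $HA$ for which linear RLSVI with $\nu_k=\nu$ satisfies
$$\liminf_{K\to\infty}\ \sup_U\frac1K\sum_i\rho_i(U)\ge\frac{A\,\omega_A^2}{2(A-1)}\cdot\frac{H(H+1)}{2\nu}.$$

Since $\omega_A^2\sim2\log A$, the right side is of order $b=H^2\log A/\nu$. Its ratio to $b$ tends to $(H+1)/(2H)$ as $A\to\infty$. Taking $H=1$ shows that the leading constant in Theorem 6(a) cannot be lowered.

*Proof.* Index the basis vectors $\mathbf e_{j,a}$ by $[H]\times[A]$, let $n=\lfloor\sqrt K\rfloor$, and let all rewards be zero. The sequence begins with $HA$ groups of $n$ users. A member of group $(j,a)$ has feature $\mathbf e_{j,a}$ at every step, for every action. The remaining $K-nHA$ users are *probes*. At step $h$, action $a$ of a probe has feature $\eta\,\mathbf e_{h,a}$.

A probe takes the action $\arg\max_a\theta_h(h,a)$ at step $h$. For fixed $K$, the probes' effect on the regression vanishes as $\eta\to0$. KL divergence is lower semicontinuous, so it suffices to compute in this limit. There, independently for each probe and each coordinate,
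$$\theta_h(j,a)=\frac{n\,\theta_{h+1}(j,a)+(\text{total reward of group }(j,a)\text{ at step }h)}{n+1}+\mathcal N\Big(0,\frac\nu{n+1}\Big).$$
All the probes' actions are therefore independent and uniform.

Now change all rewards of one member of group $(j,a)$ to $1$. This shifts $\theta_j(j,a)$ by $\mu$ standard deviations, where $\mu^2=(1+o(1))(H-j+1)/(\nu n)$. The probability of action $a$ at step $j$ becomes $(1+\mu\omega_A)/A+O(\mu^2)$. Each probe thus contributes $(1+o(1))\mu^2\omega_A^2/(2(A-1))$ to that member's loss. Summing over the probes, over the $nA$ members with index $j$, and over $j$ proves the claim. ∎

By (6), tabular RLSVI gives a constant advantage against at most $O(K/\log K)$ users. The next result shows that this many can be exposed.

**Theorem 12.** Let $S=A=H=2$. There is $c>0$ such that, for all large $K$, some user sequence $U$ has at least $cK/\log K$ users with $\mathrm{adv}_i(U)\ge c$ under tabular RLSVI.

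*Proof.* The idea is to give a triple with few visitors a large weight in the agent's model, and then to stop visiting it.

*The users.* The initial state is fixed and first-step rewards are zero. The second-step states are $s$ and $s'$. Write $x_1=(2,s,1)$ and $x_2=(2,s,2)$. Second-step rewards are $\frac12$ unless stated otherwise. Let $n=\lfloor\zeta K/\log K\rfloor$ for a small constant $\zeta$, and $K_0=\lceil K^{0.85}\rceil$. There are four phases.

1. There are $n$ users with the default rewards.
2. The next $\lfloor K/2\rfloor$ users have reward $\frac12+K^{-1/4}$ at $x_2$.
3. The next $K_0$ users have reward $0$ at $x_2$.
4. The remaining users, at least $K/3$ in number, have the default rewards.

In phases 1–3, first action $1$ leads to $s$ and first action $2$ leads to $s'$. In phase 4, both lead to $s'$. For $i\le n$, let $U'$ give user $i$ reward $1$ at $x_1$.

*The statistics after phase 3.* Six triples are in use. Fix one of the four paths, and consider the event that the standardized noise is at least $1$ at its two triples and at most $-1$ at the other four. This event has probability $c_0=\bar\Phi(1)^6$.

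In phase 1, under $U$ or $U'$, the event puts the Q-values on the path above $\frac12$ and the others below $\frac12$, whether or not the triples have been visited. The path is then taken. The same holds for the path through $x_2$ in phases 2 and 3, as long as $\hat R(x_2)\ge\frac12$. Chernoff bounds now give the following with probability $1-o(1)$, under both sequences and uniformly in $i$.

* After phase 1, all six counts are at least $c_0n/2$. All later noises at these triples are at most $K^{-0.45}$ in absolute value.
* In the first $K_0$ episodes of phase 2, $x_2$ is visited at least $c_0K_0/2$ times. For the rest of the phase $\hat R(x_2)\ge\frac12+c_0K^{-0.4}/2$, so every user visits $x_2$.
* The rewards at $x_2$ then exceed $\frac12$ by at most $K^{3/4}$ in total. Each visit in phase 3 removes $\frac12$ from this excess, and the excess ends in $[-K_0/2,0]$.

Let $\mathcal G$ be the event that, after phase 3, all six counts are at least $c_0n/2$ and
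$$N(x_1)\le2n,\qquad N(x_2)\ge K/3,\qquad\tfrac12-2K_0/K\le\hat R(x_2)\le\tfrac12.$$
We have shown that $\mathcal G$ has probability $1-o(1)$.

*The signal in phase 4.* On $\mathcal G$, the statistics at $s$ are frozen, and the empirical probability $u$ of reaching $s$ by first action $1$ stays in $[\frac13,1]$. Let $w_1,w_2$ be the first-step noises, and put
$$X_j=\tilde Q(x_j)-\tfrac12,\qquad Y=\tilde V_2(s')-\tfrac12+(w_2-w_1)/u.$$
The first action is $1$ exactly when $\max(X_1,X_2)>Y$.

Let $\sigma=\sqrt{\beta_k/n}$. All six noises have standard deviation $O(\sigma)$, so the event $X_2<0\le Y\le C\sigma$ has probability bounded below by an absolute constant. Under $U$, the variable $X_1$ is an independent centered Gaussian with standard deviation $\Theta(\sigma)$. If user $i$ visited $x_1$, then under $U'$ its mean is $1/(2N(x_1))=\Theta(1/n)$. For the same history of actions, the probability of first action $1$ therefore rises by at least
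$$\frac{c_1}{n\sigma}\ge\frac{c_2}{\sqrt{\zeta K}},\tag{10}$$
where $c_1,c_2>0$ are absolute constants.

*The test.* The observer does not see the actions of user $i$. Let $q_k$ be the probability of first action $1$ computed under $U$ from the history with her episode erased. This is a function of the other users' earlier actions.

On $\mathcal G$, the erasure changes two variances by factors $1+O(1/n)$, which costs $O(1/n)$ in total variation. It changes $u$ by $O(1/K)$ and $\hat R(x_2)$ by $O(K_0/K^2)$. Since $\mathbb E|\tilde V_2(s)-\tilde V_2(s')|=O(\sigma)$, these two changes move the difference of the first-step Q-values by $O(K^{-1.15})$ in expected absolute value. The independent noise $w_1$ has density $O(\sqrt K)$. So the true conditional probability under $U$ is $q_k+O(K^{-0.65})$.

Let $T=\sum_k(\mathbf 1\{a_1^k=1\}-q_k)$, summed over phase 4, and let $\theta=c_2/(7\sqrt\zeta)$. Under either sequence, $T$ is a martingale of variance at most $K/4$ plus a drift. On $\mathcal G$, the drift is $o(\sqrt K)$ under $U$. Under $U'$ it is at least $2\theta\sqrt K$ by (10), provided user $i$ visited $x_1$, which has probability at least $c_0$. Chebyshev's inequality gives
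$$\mathbb P_U(T\ge\theta\sqrt K)\le\theta^{-2}+o(1),\qquad\mathbb P_{U'}(T\ge\theta\sqrt K)\ge c_0-\theta^{-2}-o(1).$$
For small enough $\zeta$, it follows that $\mathrm{adv}_i(U)\ge c_0/2$ for every $i\le n$. ∎

## 6 Discussion

Each episode of RLSVI adds one user to the population and a bounded amount to the population's total privacy loss. The average loss therefore stays bounded however long the algorithm runs, and for rewards this holds with any function approximation.

This guarantee is weaker than worst-case JDP with the same parameters, and Theorem 12 shows that exposed users do exist. In Theorem 7 they can be identified from visit counts. In Theorem 6 their identity may depend on the rewards, so it should not be published. Definition 1 also requires fresh noise and a fresh fit, and does not cover warm-started training.

For whole trajectories, our results concern deletion in the tabular case. We do not know whether Theorem 9 has the best dependence on $H$, or whether Corollary 10 holds with a constant polynomial in $S$, $A$ and $H$.

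## A Technical appendix

*Proof of Corollary 8.* Let $o_k^*$ be the actions that the optimal policy gives to user $k$. Let $q_k$ be the probability that $O_k\ne o_k^*$, given $U$ and the past. The first deviation in an episode is a suboptimal action, and expected regret is the expected sum of the gaps of the actions taken. Hence
$$\mathbb E\sum_kq_k\le\mathbb E\,\mathrm{Regret}(K)/\Delta.$$

Use (4) with $\kappa=2$ and $\tau=\eta/2$. The term of $o_k^*$ is at most $q_k$, because $\sqrt y\log(1/y)\le1-y$ on $(0,1]$. Since $\log(1/y)\le y^{-\tau}/\tau$, concavity shows that the other terms sum to at most $A^{H\eta}q_k^{1-\eta}/\tau$. Thus $\sum_ic_{i,k}\le C'q_k^{1-\eta}$. Lemma 5(a) and Jensen's inequality give the first claim.

For tabular RLSVI, Theorem 1 of [4] states that $\mathbb E\,\mathrm{Regret}(K)=\tilde O(H^3S^{3/2}\sqrt{AK})$. Since $\eta$ is arbitrary, the second claim follows. ∎

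*Proof of Corollary 10.* Constants in this proof may depend on $M$, and we may assume that $K$ is large. Call a triple *reachable* if some policy visits it with positive probability. Let $p_{\min}$ be the least positive transition probability, and put
$$p_0=(p_{\min}/2)^H,\qquad n_0=\lceil c\log^2K\rceil,\qquad k_0=2\lceil\sqrt K\rceil,$$
where $c>0$ is small. By Hoeffding's inequality and a union bound, with probability $1-O(1/K)$ the following holds in all episodes: every triple with at least $n_0$ visits has empirical transition probabilities at least half the true ones.

Consider an episode $k\in[\sqrt K,k_0]$ in which this holds and some reachable triple has fewer than $n_0$ visits. Follow a path of positive probability to that triple. Let $x$ be the first triple on the path with fewer than $n_0$ visits. A policy following the path reaches $x$ with probability at least $p_0$ in the empirical model.

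Consider the event that $w^k(x)\ge5H/p_0$ and all other noises lie in $[-1,1]$. Since $\beta_k=\Theta(\log K)$, the first condition has probability at least $K^{-1/10}$ for small $c$. The second has probability at least $(\log K)^{-O(1)}$.

On this event the policy following the path has perturbed value at least $4H$. Any policy that cannot reach $x$ in the empirical model has value at most $2H$. So the greedy policy reaches $x$ with positive empirical probability, and hence with true probability at least $p_{\min}^H$.

The episode therefore visits a triple with fewer than $n_0$ visits with probability at least $K^{-1/5}$. At most $SAHn_0$ such visits can ever occur. By a Chernoff bound, with probability $1-O(1/K)$ all reachable triples have at least $n_0$ visits after episode $k_0$.

From then on, with probability $1-O(1/K)$, all noises at reachable triples are at most
$$3\sqrt{\beta_K\log K/n_0}=O(1)$$
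in absolute value. This holds whether or not a user $i>k_0$ is deleted. All values at reachable states then lie in a fixed bounded interval, and projecting onto that interval after episode $k_0$ changes no action.

Thus, for $i>k_0$, the expected membership advantages with and without clipping differ by $O(1/K)$. Theorem 9 applies to the clipped algorithm with $R=O(1)$ and $\beta_k=\Theta(\log K)$, and gives the claim. ∎
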